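# How much of a robot's plan must stay secret? Two gaps in the key length needed for worst-case information stipulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that an ally knows a robot's plan, while an eavesdropper knows only that it is one of $N$ candidates. The same visible behaviour can then inform the first and leave the second uncertain. We ask how the least sufficient key length, $K(T)=\log_2N$, grows with the duration $T$ of the mission. The world is a finite procrustean graph. Both observers have perfect recall and see the same stream, and stipulations constrain the sets of states that they consider possible. We prove that every instance is of exactly one of four kinds: long missions are infeasible; $K(T)$ is bounded; $K(T)$ eventually lies between $c\log T$ and $T^{1-c}$ for some $c>0$; or $K(T)=\Theta(T)$. An algorithm determines which. So it is decidable whether the robot needs key at a positive rate, as with a one-time pad, and rate zero always comes with a polynomial saving. Within the third kind, $\Theta(\log T)$ occurs, as does $\Theta(T^\alpha)$ for every rational $0<\alpha<1$. For each of these growth rates, it is undecidable whether a key of that order suffices under a given disclosure policy.

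## 1 Introduction

In 2009 it was reported that insurgents in Iraq had been watching the video that drones transmitted to friendly forces [4]. A robot that communicates through its motion or its status lights is in a similar position: whatever its ally can see, an adversary may see too. If the two also have the same prior knowledge, they can draw the same conclusions. The ally's advantage must come from knowing more about the robot's plan. That knowledge is a secret key, which has to be shared in advance, so its size matters.

Consider a robot that inspects one sample per round. It privately senses whether the sample is radioactive and then flashes one of two lights. Immediately after the flash, the ally must know the reading and the eavesdropper must not. Two plans suffice for a mission of any length: one flashes the reading and the other flashes its complement.

Now suppose that each reading is published at the end of its round. Every round then reveals which of the two codes was used, and both must again be possible in the next round. The number of plans has to double with each round, and the key becomes a one-time pad.

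A small change to the world has turned a one-bit key into one that grows linearly. We would like to know what else can happen, and whether a planner can tell which situation it faces.

### 1.1 Contributions and itinerary

We work in the finite, worst-case model of Zhang, Shell and O'Kane [1]. They distinguish an observer who knows the exact plan from one who knows only a finite collection containing it. We give each of these two observers its own stipulation, let both see the same stream with perfect recall, and minimize the size of the collection. Secrecy throughout concerns which states are possible, and we make no claim about their probabilities.

Our main result, Theorem 1, exhibits two gaps. An unbounded key length is $\Omega(\log T)$, and a key length that is $o(T)$ is $O(T^{1-c})$ for some instance-dependent $c>0$. One can decide on which side of each gap an instance lies, whether the disclosure policy is given or is sought with the plans. The lower gap adapts known work on population games [10]. The upper gap and its decidability are the main contribution. They rest on a lemma about flows of bounded width (Lemma 4) and a dichotomy for games with additive registers (Theorem 2).

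Theorem 3 shows that neither gap can be widened. It also shows that, for a given disclosure policy, the key budgets $O(\log T)$ and $O(T^\alpha)$ with rational $0<\alpha<1$ are undecidable.

Section 2 discusses earlier work. Sections 3 and 4 set up the model and turn keys into tokens in a game. Section 5 proves the classification, and Section 6 constructs instances between the gaps.

## 2 Related work

Planning under information stipulations was formulated in [1], using the p-graphs of [3]. Prior knowledge of the plan is examined further in [2]. In [1] a single plan is sought, and the divulged plan is either fixed beforehand or equal to the plan found. Supervisory control for opacity [9] likewise seeks a single controller. Kulkarni et al. [7] inform a friend while confusing an enemy, relying on a difference between their sensors. Chang et al. [8] use a shared key to send messages through a robot's motion.

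The question of key length goes back to Shannon [5]. For memoryless sources, Schieler and Cuff [6] showed that disclosing past source symbols changes the need for key drastically. Our inspection scenario is a worst-case analogue of their observation. The results below apply to arbitrary finite interactive worlds.

The closest technical work is that of Bertrand et al. [10]. They decide whether a controller can synchronize every finite population of identical nondeterministic agents, and they bound the synchronization time by a polynomial. Their method separates bounded from unbounded keys. The question of a positive key rate corresponds instead to logarithmic synchronization time, and Corollary 2 gives a decision procedure and a gap for that.

Our particle games are played on the copyless additive registers of [11]. Asymptotic growth has been studied for max-plus and distance automata [12, 13], where a single player chooses a word. Games with counters have been studied for boundedness [14]. We do not know of an earlier two-player dichotomy like Theorem 2. Other borrowed ideas are credited where they are used.

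## 3 The model: worlds, plans and estimates

### 3.1 Worlds and plans

A *world* $W$ is a finite state-determined p-graph [1, 3]. It is bipartite, with action vertices and observation vertices, and has an initial vertex $v_0$. Each vertex $v$ has a finite set $\mathrm{Out}(v)$ of available events, which are actions or observations according to the type of $v$. An event $e\in\mathrm{Out}(v)$ leads to a unique vertex $v\cdot e$. An *execution* is a sequence of events that can be traced from $v_0$. A goal region $V_{\rm goal}\subseteq V(W)$ is given.

We identify a plan with the executions that it can produce in the world before terminating.

**Definition 1 (plan).** A *plan* is a finite, nonempty, prefix-closed set $P$ of executions such that:

1. every maximal $s\in P$ ends in $V_{\rm goal}$;
2. if a non-maximal $s\in P$ ends at an observation vertex $v$, then $se\in P$ for all $e\in\mathrm{Out}(v)$.

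It is a *$T$-plan* if all its maximal executions have length at least $T$.

A $T$-plan thus keeps the robot in service for $T$ events and terminates at a goal within bounded time. Plans may be nondeterministic and may use any amount of memory.

### 3.2 Disclosure policies and stipulations

A *disclosure policy* is a map $h$ from events to a finite alphabet $X$, applied to executions letter by letter. An observer who knows $P$ and has seen the stream $z\in X^*$ forms the *estimate*
$$E_P(z)=\{v_0\cdot s : s\in P,\ h(s)=z\}.$$

A *stipulation* is a propositional formula with one symbol for each vertex. It is evaluated on an estimate by making true exactly the symbols of the vertices in that estimate. An empty estimate belongs to a stream that never occurs, so we count it as satisfying every stipulation.

## 4 The two observers' knowledge of the plan

An *instance* consists of $W$, $V_{\rm goal}$, $h$, a stipulation $\Phi$ for the ally and a stipulation $\Psi$ for the eavesdropper. Both formulas are arbitrary.

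**Definition 2 (scheme and key length).** A *$T$-scheme* is a nonempty list $P_1,\dots,P_N$ of $T$-plans such that, for every stream $z$, each $E_{P_i}(z)$ satisfies $\Phi$ and $\bigcup_iE_{P_i}(z)$ satisfies $\Psi$. The indices $i$ are its *keys*. Let $N(T)$ be the least size of a $T$-scheme, or $\infty$ if there is none, and let $K(T)=\log_2N(T)$.

The scheme is public and may depend on $T$. The ally is the observer of Case I in [1, Section 4], and the eavesdropper is that of Case II.

**Example 1 (an unannounced departure).** Take action vertices *in* and *out*, and observation vertices *stay*, *door* and *away*. The robot starts at *in*, where it can wait, going through *stay* back to *in*, or leave, going through *door* to *out*. From *out* it cycles through *away*. Every vertex is a goal and $h$ is constant. Let $\Phi$ say that the estimate has at most one vertex, and let $\Psi=\mathit{door}\lor\mathit{in}\lor\mathit{out}$.

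Here $\Phi$ forces every plan to be deterministic, so each plan is at the door at most once. Meanwhile $\Psi$ requires some plan to be there at each odd time up to $T$. One plan for each such time suffices. Hence $N(T)=\lceil T/2\rceil$ for $T\ge1$, and $K(T)=\Theta(\log T)$.

In general we regard each key as a token, placed on the estimate that the ally would hold under that key.

**Definition 3 (token game).** A *token game* has a set $Q$ of $n\ge2$ states, an initial state $q_0$, a finite alphabet $X$, nonempty sets $\Delta(q,x)\subseteq Q$, and a family of *safe* subsets of $Q$. All tokens start at $q_0$. In each round Opponent names a letter $x$, and Keeper then moves each token from its state $q$ to a state of $\Delta(q,x)$. The *support* is the set of occupied states. Let $M(T)$ be the least positive number of tokens with which Keeper can keep the support safe at times $0,\dots,T$, or $\infty$ if there is none.

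Extra tokens never hurt Keeper, since they can copy an existing token.

**Lemma 1.** *From an instance one can compute a token game and a constant $C$ such that $M(2T)\le N(T)\le C\,M(2T)$ for all $T$.*

*Proof.* A *rule* on $B\subseteq V(W)$ assigns a set $\rho(v)\subseteq\mathrm{Out}(v)$ to each $v\in B$. We require that $\rho(v)=\varnothing$ only at goals, and that $\rho(v)\in\{\varnothing,\mathrm{Out}(v)\}$ at observation vertices. The rule is *running* if no $\rho(v)$ is empty. Put
$$\mathrm{next}(\rho,x)=\{v\cdot e: v\in B,\ e\in\rho(v),\ h(e)=x\}.$$

Given a $T$-plan $P$, let $\rho_z(v)$ consist of the events that extend, within $P$, some execution with image $z$ ending at $v$. This is a rule on $E_P(z)$, it is running when $|z|<T$, and $E_P(zx)=\mathrm{next}(\rho_z,x)$.

Conversely, suppose rules $\rho_z$ on sets $B_z$ are given, with $B_\epsilon=\{v_0\}$ and $B_{zx}=\mathrm{next}(\rho_z,x)$. Suppose they are running for $|z|<T$, and that $B_z=\varnothing$ for all long $z$. Start from the empty execution, and extend each $s$ by the events in $\rho_{h(s)}(v_0\cdot s)$. This generates a $T$-plan whose estimates are the sets $B_z$. So we may describe plans by rules.

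Call a nonempty family $\mathcal F$ of vertex sets *admissible* if its members satisfy $\Phi$ and its union satisfies $\Psi$. Define the *finishable* families inductively. The family $\{\varnothing\}$ is finishable. An admissible $\mathcal F$ is finishable if there is a set $\mathcal R$ of rules, whose set of domains is $\mathcal F$, such that $\{\mathrm{next}(\rho,x):\rho\in\mathcal R\}$ is finishable for every $x$. This induction is effective and closes after some number $d$ of stages. Let $r$ be the total number of rules, and let $C=r^d$.

In any scheme, every family $\{E_{P_i}(z)\}_i$ is finishable, by backward induction on $|z|$. Conversely, suppose each member of a finishable family is the current estimate of at least $C$ keys. Repeatedly dividing the keys evenly among the witnessing rules keeps the family admissible, and makes all estimates empty within $d$ steps.

The states of the token game are the vertex sets, the running rules, and an absorbing state $\bot$. The initial state is $\{v_0\}$. From a set $B$, whatever the letter, a token may move to any running rule on $B$ or to $\bot$. From a rule $\rho$, on letter $x$, it moves to $\mathrm{next}(\rho,x)$. The safe supports are the finishable families and the sets of running rules.

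A $T$-scheme lets Keeper survive $2T$ rounds, with token $i$ following the rules of $P_i$. Conversely, take a strategy surviving $2T$ rounds, and fix the irrelevant letters of the odd rounds. It assigns running rules to each token for all $|z|<T$. Replace every token by $C$ keys that follow it, and finish as above. The result is a $T$-scheme. ∎

## 5 Searching for short keys: the KEY problem

> **Problem:** KEY$\big((W,V_{\rm goal}),h,\Phi,\Psi\big)$
>
> *Input:* A finite planning problem, a disclosure policy and two stipulations.
>
> *Output:* The alternative of Theorem 1 that holds.

**Theorem 1.** *For every instance, exactly one of the following holds, and an algorithm determines which.*

- **(A)** *$K(T)=\infty$ for all large $T$.*
- **(B)** *$K(T)$ is bounded.*
- **(C)** *For some $c>0$, we have $c\log T\le K(T)\le T^{1-c}$ for all large $T$.*
- **(D)** *$K(T)=\Theta(T)$.*

*The same is true of $\log_2M(T)$ for every token game.*

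By Lemma 1 it suffices to treat token games, so fix one. A *transfer graph* from a support $S$ on a letter $x$ is a set of edges $(q,q')$, with $q'\in\Delta(q,x)$, whose set of sources is $S$. Its set of targets is the next support. The edges used by the tokens in one round form such a graph.

The *viable* supports form the largest family of safe supports in which every member has, on every letter, a transfer graph to a member. This family is computed by iterated removal. From a support that is not viable, Opponent forces an unsafe support within $2^n$ rounds, however many tokens there are.

### 5.1 Infeasible missions and bounded keys

The arguments in this subsection follow Bertrand et al. [10], who treat the case of a single unsafe support $\{f\}$. We include them because our safe families are arbitrary.

**Lemma 2.** *If $\{q_0\}$ is not viable, then (A) holds. Otherwise $M(T)\le n^T$. In that case, either some number of tokens survives forever, or $(M(T)+1)^n>T$ for all $T$.*

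*Proof.* The first claim was just noted. If $\{q_0\}$ is viable, Keeper chooses transfer graphs between viable supports and splits $n^T$ tokens evenly along their edges. After $i$ rounds each occupied state holds at least $n^{T-i}$ tokens.

With $N$ tokens there are at most $(N+1)^n$ count vectors. If Opponent can force an unsafe support at all, it can do so within that many rounds. This gives the last claim. ∎

From now on assume that $\{q_0\}$ is viable.

**Lemma 3.** *It is decidable whether some number of tokens survives forever.*

*Proof.* Consider the infinite game in which Opponent names letters and Keeper answers with transfer graphs, producing supports $S_0,S_1,\dots$. An *accumulator* is a sequence of sets $A_i\subseteq S_i$ such that every edge from $A_i$ leads into $A_{i+1}$. An *entry* is a round with an edge from $S_i\setminus A_i$ into $A_{i+1}$. Keeper wins if all supports are safe and every accumulator has finitely many entries.

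A Büchi automaton can guess a violation, so this condition is $\omega$-regular. In a finite game with an $\omega$-regular condition, the winner is computable and has a finite-memory winning strategy [15]. We show that Keeper wins exactly when some number of tokens survives forever.

If $N$ tokens survive forever, Keeper wins by playing their transfer graphs. Tokens never leave an accumulator and each entry adds one, so there are at most $N$ entries.

Conversely, suppose Keeper wins with $k$ memory states. Then no accumulator along a finite play has more than $a=k4^n$ entries. Otherwise two entries would start from the same memory state, support and set $A_i$, and Opponent could repeat the intervening letters forever.

Split $n(2n)^a$ tokens as evenly as possible along the prescribed edges. We show by induction on $t$ that each $q\in S_t$ receives at least $n$ tokens. The states that are not ancestors of $q$ form an accumulator up to time $t$. The ancestors lose tokens only at its entries. At an entry they retain at least a $1/(2n)$ fraction, because a state with $u\ge n$ tokens sends at least $\lfloor u/n\rfloor\ge u/(2n)$ along each of its edges. So at least $n$ tokens reach $q$. ∎

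### 5.2 Default moves and detours

To locate the upper gap we replace the counting of tokens by an additive cost. At each state of each layer of a play, designate one outgoing edge as the *default*, and call the other edges *detours*.

Suppose the default is always the most heavily used edge. In a tree, a path then has at most $\log_2N$ detours, as in the heavy-path decomposition [16]. That argument fails when paths can merge. The next lemma is a substitute for it.

**Lemma 4.** *For every $n$ and $0<\varepsilon<1$ there is a constant $C_\varepsilon$ with the following property. Let $N$ tokens travel through layers $S_0=\{q_0\},S_1,\dots,S_t$, each consisting of at most $n$ occupied states. Let the edges be those used by the tokens, and let each default edge carry at least a $1/n$ fraction of the tokens at its source. Then every $v\in S_t$ is reachable from $q_0$ by a path with at most $\varepsilon t+C_\varepsilon\ln N$ detours.*

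*Proof.* Let $R_i(r)$ be the set of states of $S_i$ from which $v$ is reachable with at most $r$ detours, and let $\mu_i(r)$ be the number of tokens on it. For $i\ge1$ and nonempty $R_i(r)$, define $g=g_i(r)\ge0$ by letting $(1+g)\mu_i(r)$ be the number of tokens on the predecessors of $R_i(r)$.

All those predecessors lie in $R_{i-1}(r+1)$. Exactly $g\mu_i(r)$ of their tokens miss $R_i(r)$. Hence the predecessors whose default edge misses $R_i(r)$ hold at most $ng\mu_i(r)$ tokens. The other predecessors lie in $R_{i-1}(r)$. Therefore
$$\mu_{i-1}(r+1)\ge(1+g)\mu_i(r),\qquad \mu_{i-1}(r)\ge(1-ng)\mu_i(r).\tag{1}$$

Put $J=\lceil2n/\varepsilon\rceil$ and $\theta_j=(\varepsilon/(8n))^j$. Call layer $i\ge1$ *bad for $j$* if some $g_i(r)$ lies in the open interval $(2\theta_{j+1},2\theta_j)$. The sets $R_i(r)$ are nested as $r$ varies, so $g_i(r)$ takes at most $n$ values. The intervals are disjoint, so each layer is bad for at most $n$ indices. Thus some $j\in\{1,\dots,J\}$ has at most $nt/J\le\varepsilon t/2$ bad layers.

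Fix this $j$, write $\theta=\theta_j$, and define
$$\varphi_i=\max_{r\ge0}\big(\ln\mu_i(r)-\theta r\big),$$
with $\ln0=-\infty$. Apply (1) at a maximizing $r$. There are three cases.

- If $g\ge2\theta$, then $\varphi_{i-1}-\varphi_i\ge\ln(1+2\theta)-\theta\ge0$.
- If $g\le2\theta_{j+1}=\varepsilon\theta/(4n)$, then $\varphi_{i-1}-\varphi_i\ge\ln(1-ng)\ge-2ng\ge-\varepsilon\theta/2$.
- Otherwise the layer is bad for $j$, and $\varphi_{i-1}-\varphi_i\ge-\theta$.

Since $\varphi_t\ge0$, summing gives $\varphi_0\ge-\varepsilon\theta t$. But $\varphi_0=\ln N-\theta r^*$, where $r^*$ is the least number of detours on a path to $v$. Hence $r^*\le\varepsilon t+(\ln N)/\theta_J$. ∎

### 5.3 From tokens to particles

Detours can be counted in the following kind of game.

**Definition 4 (particle game).** A *particle game* is played on a finite directed multigraph without dead ends. Each position $p$ belongs to Keeper or to Opponent, and its owner chooses the next edge. Position $p$ has a finite set $\mathrm{Bin}(p)$ of *ordinary bins* and one further bin $\infty$, the *vault*.

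Each edge $e:p\to q$ carries a partial map $f_e$ from the bins of $p$ to those of $q$, with $f_e(\infty)=\infty$. Traversing $e$ moves the particles in each bin according to $f_e$, deletes them where $f_e$ is undefined, and then creates a prescribed number of new particles in each bin. The *load* is the total number of particles present. The *width* of the game is $\max_p|\mathrm{Bin}(p)|$.

Consider play from $p$ with all bins empty.

- The position $p$ is *linear* if there is a $C\ge1$ such that, for every integer $y\ge1$, Opponent can force the load to reach $y$ within $Cy$ moves.
- It is *polynomially sublinear* if there is a $c\in(0,1)$ such that, for all large $T$, Keeper can keep the load at most $T^{1-c}$ for $T$ moves.

No position is both.

The *detour game* of our token game is the following particle game. Opponent owns the viable supports $S$, and moves to $(S,x)$ by naming a letter. At both positions the ordinary bins are the nonempty subsets of $S$, and this move leaves the particles alone. At $(S,x)$ Keeper chooses:

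1. a transfer graph $G$ on $x$ from $S$ to a viable support $S'$;
2. a default edge of $G$ out of each $q\in S$;
3. a parent $\pi(q')$ for each $q'\in S'$, with $(\pi(q'),q')\in G$.

Play moves to $S'$. The contents of bin $B$ go to bin $\pi^{-1}(B)$, or are deleted if that set is empty. A new particle is put in $\{q'\}$ whenever the parent edge of $q'$ is a detour.

Let the *depth* of a current state be the number of detours on its chain of parents. Each particle represents a detour, and it sits in the set of current states whose chains contain that detour. Hence
$$\text{maximum depth}\ \le\ \text{load}\ \le\ n\cdot\text{maximum depth}.\tag{2}$$

**Lemma 5.** *If $\{q_0\}$ is polynomially sublinear in the detour game, then $\log M(T)=O(T^{1-c})$ for some $c>0$. If it is linear, then $\log M(T)=\Omega(T)$.*

*Proof.* Suppose Keeper can keep the load at most $d$ for $2T$ moves, that is, for $T$ rounds. Take one token for each list of at most $d$ pairs in $\{1,\dots,T\}\times Q$ with distinct first components. In round $i$, a token moves to $q$ if its list contains $(i,q)$ and the current transfer graph permits that move. Otherwise it takes the default edge. (Naming a behaviour by its deviations is the device of [17].)

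Tokens stay within the prescribed supports. By (2), each state of such a support is reached by the token that lists the detours on its parent chain. So the supports are exactly the prescribed viable ones, and $M(T)\le(nT+1)^d$. This proves the first claim, after lowering $c$ to absorb the logarithm.

Now let $\{q_0\}$ be linear with constant $C$, and suppose $N$ tokens survive $T+2^n$ rounds. Their supports are viable up to time $T$. Keeper can therefore play $T$ rounds of the detour game by simulating them. It chooses the edges they use, makes the most heavily used edges the defaults, and chooses parents so as to minimize depth.

By induction, the depth of each state is then the least number of detours on any path to it. By Lemma 4 and (2), the load never exceeds $n(\varepsilon T+C_\varepsilon\ln N)$. But Opponent can force a load of $\lfloor2T/C\rfloor$ in this time. Taking $\varepsilon=1/(nC)$ gives $nC_\varepsilon\ln N\ge T/C-1$. ∎

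### 5.4 Solving particle games

**Theorem 2.** *Every position of a particle game is either linear or polynomially sublinear, and an algorithm determines which.*

The difficulty is that a large load may be temporary. Opponent may have to give up one full bin in order to fill another, at a moment that depends on their relative sizes. We use the fact that, while Opponent is protecting a full bin, that bin behaves like part of the vault. This leaves a game of smaller width.

The proof is by induction on the width and, for equal width, on the number of positions. Fix a game of width $m$ whose edges each create at most $b$ particles.

Write $\top$ for the set of all bins of a position, including the vault. For a set $L$ of bins, let $[L]=\top$ if $\infty\in L$, and $[L]=L$ otherwise. A *pair* is a position $p$ together with a set $L$ that is either $\top$ or a subset of $\mathrm{Bin}(p)$. Its *$t$-start* is the configuration at $p$ with $t$ particles in each bin of $L$ and no others.

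**Definition 5 (cheap pair).** A pair is *cheap* if there is a $\gamma\in(0,1)$ such that, for all large $t$, Keeper can force from the $t$-start a time $\tau\le t^{1/\gamma}$ at which the load is at most $(t+\tau)^{1-\gamma}$.

Every pair $(p,\varnothing)$ is cheap. Lowering $\gamma$ preserves the property, so one $\gamma$ serves for all cheap pairs.

**Lemma 6.** *Let $(p,L)$ be a pair and let $\beta>0$. Suppose that, for all large $t$, Keeper can force from the $t$-start a time $\tau\le t^2$ at which the current position $q$ has a cheap pair $(q,D)$ with only $O((t+\tau)^{1-\beta})$ particles outside $D$. Then $(p,L)$ is cheap.*

*Proof.* Put $s=t+\tau$. At time $\tau$ the load is at most $(m+1+b)s$. Keeper continues with its strategy for the $s$-start of $(q,D)$, which stops after $\tau'\le s^{1/\gamma}$ moves.

The fate of a particle depends only on its bin and on the edges played. So the final load is at most
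$$(m+1+b)(s+\tau')^{1-\gamma}+O(s^{1-\beta}).$$
The total time $\tau+\tau'$ is polynomially bounded in $t$. A smaller $\gamma$ absorbs the constants. ∎

We now compute a set $\mathcal C$ of *certified* pairs. Begin with all pairs $(p,\varnothing)$, and apply the following rules until neither adds anything.

**Rule 1.** Certify $(p,\top)$ if Keeper, starting at $p$ with empty bins, can ensure forever that $(q,[O])\in\mathcal C$. Here $q$ is the current position and $O$ is the set of nonempty bins. This is a finite safety game on the values of $(q,O)$.

**Rule 2.** Certify $(p,L)$, where $\varnothing\ne L\subseteq\mathrm{Bin}(p)$, if $(p,L,\varnothing)$ is polynomially sublinear in the following particle game $H$, built from the current $\mathcal C$.

The main positions of $H$ are the triples $(q,L,D)$ with $L,D\subseteq\mathrm{Bin}(q)$ and $L\neq\varnothing$. The set $L$ tracks the particles present at the start, and $D$ consists of bins that Keeper has declared full. The ordinary bins of this position are $\mathrm{Bin}(q)\setminus(L\cup D)$.

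A *step* consists of two moves. First the owner of $q$ chooses an edge $e:q\to q'$, which leaves the bins and particles of $H$ unchanged. Put $L'=f_e(L)$. Then Keeper chooses a set $D'$ of bins of $q'$ with
$$D'\supseteq f_e(D)\cup(L'\cap\{\infty\}).$$
The first applicable case below gives the result.

1. If $(q',[D'])\notin\mathcal C$, play enters a *losing sink*, whose loop adds one particle to the vault at every move.
2. If $L'=\varnothing$ or $\infty\in D'$, play enters a *winning sink*, whose loop adds nothing.
3. Otherwise play continues at $(q',L',D')$. Particles are moved and created as on $e$, except that those arriving in $D'$ are deleted and those arriving in $L'\setminus D'$ are sent to the vault.

The sinks have no ordinary bins, and entering a sink creates no particles. Since $L$ is nonempty, $H$ has width at most $m-1$. So the induction hypothesis applies to $H$, and $\mathcal C$ is computable. When $m=0$, Rule 2 has no instances.

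**Lemma 7.** *Every certified pair is cheap.*

*Proof.* Assume this for the pairs certified so far, and consider the $t$-start of the next one. Call the initial particles *old* and all others *new*.

For Rule 1, Keeper plays its safety strategy for $\tau=t^2$ moves, ignoring the old particles. Let $O$ be the set of bins that then hold new particles. The pair $(q,[O])$ is cheap. Only old particles lie outside $[O]$, and there are at most $(m+1)t=O(\tau^{1/2})$ of them. Lemma 6 applies.

For Rule 2, let $c$ be Keeper's exponent in $H$ and put $\ell=\lceil t^{1+c}\rceil\le t^2$. Keeper follows its strategy in $H$ for horizon $4\ell$. It stops after $\ell$ steps, or earlier on entering a sink. It never enters the losing sink during these steps, since the load in $H$ would then reach $2\ell>(4\ell)^{1-c}$ within the horizon. So on stopping, the current position $q$ and the last declared set $D$ give a cheap pair $(q,[D])$.

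If $\infty\in D$, no particle lies outside $[D]$, and Lemma 6 applies. Suppose $\infty\notin D$. A new particle that is deleted in $H$ before a sink is entered has either been deleted in the real game or arrived in a declared bin. In the latter case it stays in declared bins for as long as it exists. Allowing for the last step, the number of new particles outside $D$ is therefore at most
$$(4\ell)^{1-c}+b=O(t^{1-c^2}).$$
If the winning sink was entered, the old particles are all gone. Otherwise $\tau=\ell$, and they number at most $mt=O(\tau^{1/(1+c)})$. Lemma 6 applies with $\beta=c^2/2$. ∎

From here on, $\mathcal C$ denotes the final set.

**Lemma 8.** *If $(p,\top)\notin\mathcal C$, then $p$ is linear.*

*Proof.* We first describe a *phase* with parameter $t\ge1$. It starts at an uncertified pair $(q,L)$ with $\varnothing\ne L\subseteq\mathrm{Bin}(q)$, where each bin of $L$ holds at least $t$ particles. We claim that, within $O(t)$ moves, Opponent can force an uncertified pair $(q',[D])$ such that either

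- (i) $\infty\in D$, and the vault has gained at least $t$ particles during the phase; or
- (ii) $D$ is a nonempty set of ordinary bins, each holding at least $2t$ particles.

Rule 2 does not apply to $(q,L)$. By the induction hypothesis, $(q,L,\varnothing)$ is therefore linear in $H$. Opponent follows its strategy in $H$ for reaching load $y=(2m+1)2t$, and supplies Keeper's declarations itself. Call a particle *new* if it was created during the phase. At each step, let $D'$ consist of the bins of the real game that hold at least $2t$ new particles, together with the vault if $\infty\in L'$. These declarations are legal, because a bin passes all its particles to its image.

We bound the load in $H$ before a sink is entered.

- Each ordinary bin of $H$ is undeclared, so it holds fewer than $2t$ particles.
- Fewer than $2t$ particles have reached the vault of $H$ by reaching the real vault.
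- Every other particle in the vault of $H$ arrived in an undeclared bin that was the current image of one of the at most $m$ initial bins of $L$. Assign it to such an initial bin. The particles assigned to one initial bin stay together in the real game. Just after the last of them arrived, their bin was undeclared, so there are fewer than $2t$ of them.

The load is thus below $y$, and it stays below $y$ in the winning sink. So Opponent's strategy must enter the losing sink within $O(y)=O(t)$ moves. The resulting pair is uncertified, and in particular $D\ne\varnothing$. If $\infty\in D$, the real vault has received either $2t$ new particles or the contents of an initial bin of $L$. Otherwise (ii) holds. This proves the claim.

Now let $Z=\{p:(p,\top)\notin\mathcal C\}$. A *cycle* starts at a position of $Z$. Rule 1 does not apply there, so Opponent can force, in a bounded number of moves, an uncertified pair $(q,[O])$. Here $O\neq\varnothing$ is the set of bins holding particles created during the cycle. If $\infty\in O$, the cycle ends. Otherwise Opponent runs phases with $t=1,2,4,\dots$, and the cycle ends when outcome (i) occurs. A cycle can end only in $Z$, where Opponent starts another.

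Choose $C$ so that the opening of a cycle takes at most $C$ moves and a phase takes at most $Ct$. By the end of its phase with parameter $t$, a cycle has lasted at most $2Ct$ moves. So every completed cycle lasts at most $2C$ moves for each particle that it adds to the vault.

Let $y\ge1$ be any integer. As long as the load has stayed below $y$, the completed cycles have taken fewer than $2Cy$ moves in total. The current cycle has begun only phases with $t<y$, so it has taken at most $2Cy$ moves. Hence the load reaches $y$ within $4Cy$ moves. ∎

*Proof of Theorem 2.* Suppose first that $Z=\varnothing$. By Lemma 7, every pair $(p,\top)$ is cheap. Given a large $T$, put $t=\lfloor T^{\gamma/2}\rfloor$. Keeper plays in segments, each following its strategy for the $t$-start of $(p,\top)$, where $p$ is the position at which the segment begins.

A segment has length $\tau\le\sqrt T$. The imagined $t$-start has $t$ particles in the vault, so $t\le(t+\tau)^{1-\gamma}$, which forces $\tau\ge t$ for large $t$. The number of particles that are created in the segment and survive to its end is at most $(t+\tau)^{1-\gamma}\le2\tau t^{-\gamma}$. So throughout the first $T$ moves the load is at most
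$$2Tt^{-\gamma}+b\sqrt T=O(T^{1-\gamma^2/2}).$$
Every position is therefore polynomially sublinear.

If $Z\ne\varnothing$, we remove an attractor, as in [18]. Let $Z'$ be the set of positions from which Opponent can force a visit to $Z$. These are linear by Lemma 8. The remaining positions, if there are any, form a smaller particle game that only Keeper can leave. Classify them by induction.

A position that is polynomially sublinear in the smaller game remains so, because Keeper need never leave. A linear one also remains so, because if Keeper leaves, Opponent switches to its strategy in $Z'$. Every step of this construction is effective. ∎

### 5.5 The classification

*Proof of Theorem 1.* Test whether $\{q_0\}$ is viable. If it is not, (A) holds. Otherwise use Lemma 3 to test whether some number of tokens survives forever. If so, (B) holds.

In the remaining case, Lemma 2 shows that $\log M(T)$ is both $\Omega(\log T)$ and $O(T)$. Apply Theorem 2 to the detour game. By Lemma 5, (C) holds if $\{q_0\}$ is polynomially sublinear, and (D) holds if it is linear. The four alternatives are mutually exclusive, and Lemma 1 transfers each of them to $K(T)$. ∎

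As in [1], the disclosure policy may also be sought together with the plans.

**Corollary 1.** *The classification of Theorem 1, and its decidability, also hold when $K(T)$ is minimized over all disclosure policies $h$.*

*Proof.* Only the partition of the events induced by $h$ matters, so there are finitely many policies to consider. Classify each. The minimum satisfies the first of (B), (C), (D), (A) that occurs among them. ∎

The theorem also applies to the population games of [10]. These are the token games whose only unsafe support is $\{f\}$, for a target state $f$. Opponent is there the controller, who tries to gather all agents at $f$.

**Corollary 2.** *Suppose the controller can synchronize every finite population. Then its optimal worst-case time for $N$ agents is either $O(\log N)$, or $\Omega((\log N)^{1+c})$ for some $c>0$. It is decidable which.*

*Proof.* The optimal time exceeds $T$ exactly when $N\ge M(T)$. Case (B) is excluded by the hypothesis. Cases (A) and (D) give the first alternative, and (C) gives the second. ∎

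## 6 Scenarios between the gaps

We now show that the exponent in (C) cannot be chosen uniformly, and that the natural finer questions are undecidable. In this section the disclosure policy is part of the instance.

We use probabilistic finite automata whose initial distributions and transition probabilities are rational. Write $\mathcal A(w)$ for the probability that $\mathcal A$ accepts $w$. Call $\mathcal A$ *positive* if this is never zero, and in that case put
$$\kappa_{\mathcal A}(T)=\max_{|w|\le T}\log_2\frac1{\mathcal A(w)}.$$

**Lemma 9.** *From a positive automaton $\mathcal A$ one can compute an instance such that, for $T\ge4$,*
$$\kappa_{\mathcal A}(\lfloor T/2\rfloor-2)\ \le\ K(T)\ \le\ \kappa_{\mathcal A}(T)+O(\log T).$$
*In it, $\Phi$ says that the ally knows the current vertex, and $\Psi$ is a single clause.*

*Proof.* Add an accepting start state that moves to the initial distribution on any letter. This shifts $\kappa_{\mathcal A}$ by one step, and below $\mathcal A$ denotes the modified automaton. Let $Q$ be its state set and $\Sigma$ its alphabet. Using a common denominator $k$, write its transitions as a map $\delta:Q\times\Sigma\times\mathbb Z_k\to Q$ whose last argument is drawn uniformly.

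The states $q\in Q$ are action vertices of the world, and the start state is initial. At $q$ the robot chooses $i\in\mathbb Z_k$ and moves to the observation vertex $(q,i)$. There the world may emit any $(a,j)\in\Sigma\times\mathbb Z_k$, which leads to $\delta(q,a,i+j)$. It may instead emit *end*, which leads to a vertex *acc* if $q$ is accepting and to *rej* otherwise. Both of these continue into a deterministic idle loop.

All vertices are goals. The policy $h$ gives all actions one label and discloses the observations exactly. Let $\Phi$ say that the estimate has at most one vertex, and let $\Psi=\neg\mathit{rej}\lor\mathit{acc}$. As in Example 1, $\Phi$ forces each plan to be deterministic.

For the lower bound, take a $T$-scheme of size $N$ and a word $w$ with $2|w|+2\le T$. Let the world emit the letters of $w$, paired with independent uniform values $j$, and then *end*. Each plan reaches *acc* with probability exactly $\mathcal A(w)$. By $\Psi$, some plan reaches *acc* for every choice of the values $j$. Hence $N\mathcal A(w)\ge1$.

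For the upper bound, let all plans stop at time $T$. After each stream, divide the keys at each state as evenly as possible among the $k$ actions. Whatever $(a,j)$ is emitted, the vector of key counts is multiplied by the stochastic matrix of $a$, up to an $\ell_1$-error of at most $k|Q|$. Stochastic matrices do not increase the $\ell_1$-norm. So after any word $w$ of length at most $T$, at least $N\mathcal A(w)-k|Q|T$ keys are in accepting states. Thus $N=\lceil(k|Q|T+1)2^{\kappa_{\mathcal A}(T)}\rceil$ keys suffice. ∎

Automata are effectively closed under the complement $1-\mathcal A$ and under averaging. They are also closed under the block product
$$\mathcal A^\times(u_1\#\cdots\#u_r)=\prod_i\mathcal A(u_i),$$
where $\#$ is a fresh letter at each use. The product automaton restarts at each separator and remembers whether it has rejected a block. So for automata over a common alphabet we can form
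$$(\mathcal A\star\mathcal B)(u_1\#\cdots\#u_r)=\tfrac12\prod_i\mathcal A(u_i)+\tfrac12\Big(1-\prod_i\big(1-\mathcal B(u_i)\big)\Big).$$
On such a word $w$,
$$\tfrac12\max\Big(\prod_i\mathcal A(u_i),\ \max_i\mathcal B(u_i)\Big)\ \le\ (\mathcal A\star\mathcal B)(w)\ \le\ \prod_i\mathcal A(u_i)+\sum_i\mathcal B(u_i).\tag{3}$$

Let $\mathcal H$ accept every word with probability $1/2$, and let $\mathcal E(u)=2^{-|u|}$. Define
$$\mathsf S(\mathcal A)=\mathcal H\star\mathcal A,\qquad \mathsf F(\mathcal A)=\mathcal A\star\mathcal E.$$
In $\mathsf F$ we first add a padding letter, which $\mathcal A$ ignores and $\mathcal E$ counts. Both operations yield positive automata. The operation $\mathsf S$ follows Simon's construction of distance automata of growth $T^{1/k}$ [19].

**Lemma 10.** *Let $\mathcal A$ be positive and $0\le\alpha<1$. If $\kappa_{\mathcal A}(T)=O(T^\alpha)$, then $\kappa_{\mathsf F(\mathcal A)}(T)=O(T^{1/(2-\alpha)})$ and, when $\alpha>0$, $\kappa_{\mathsf S(\mathcal A)}(T)=O(T^{\alpha/(1+\alpha)})$. The same holds with $\Omega$ in place of $O$ throughout.*

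*Proof.* Let $k$ be large. Suppose $\mathsf F(\mathcal A)(w)\le2^{-k-1}$. By (3), every block has length at least $k$, and
$$k\le\sum_i\log_2\frac1{\mathcal A(u_i)}=O\Big(\sum_i|u_i|^\alpha\Big)=O(k^{\alpha-1}|w|).$$
So $|w|=\Omega(k^{2-\alpha})$.

Suppose $\mathsf S(\mathcal A)(w)\le2^{-k-1}$. By (3), there are at least $k$ blocks, and each has $\mathcal A(u_i)\le2^{-k}$. Each therefore has length $\Omega(k^{1/\alpha})$, so $|w|=\Omega(k^{1+1/\alpha})$. This proves both upper bounds.

For the lower bound on $\mathsf F$, choose a word $u$, padded to length exactly $k$, with $\log_2(1/\mathcal A(u))=\Omega(k^\alpha)$. Use $\lceil k^{1-\alpha}\rceil$ copies of it as blocks. For $\mathsf S$, use $k$ copies of a word $u$ of length $O(k^{1/\alpha})$ with $\mathcal A(u)\le2^{-k}$. By (3), both resulting words are accepted with probability $2^{-\Omega(k)}$. Their lengths are $O(k^{2-\alpha})$ and $O(k^{1+1/\alpha})$ respectively. ∎

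**Theorem 3.** *Let $F(T)=\log T$, or let $F(T)=T^\alpha$ for a fixed rational $0<\alpha<1$. Then:*

1. *some instance has $K(T)=\Theta(F(T))$;*
2. *it is undecidable whether a given instance has $K(T)=O(F(T))$.*

*Both statements hold already for instances in which $\Phi$ says that the ally knows the current vertex and $\Psi$ is a single clause.*

*Proof.* Example 1 gives $\Theta(\log T)$.

In terms of $s=(1-\alpha)/\alpha$, the operations $\mathsf S$ and $\mathsf F$ act on exponents by $s\mapsto s+1$ and $s\mapsto s/(s+1)$. By the subtractive Euclidean algorithm, these maps generate every positive rational from $s=1$. Moreover, $\mathsf F$ sends exponent $0$ to exponent $1/2$, which has $s=1$.

So for each rational $\alpha\in(0,1)$ there is a composition $\Gamma_\alpha$ of the two operations, applying $\mathsf F$ first, that sends exponent $0$ to $\alpha$. Its action on exponents in $[0,1)$ is strictly increasing. Since $\kappa_{\mathcal H}=1$, Lemma 10 gives $\kappa_{\Gamma_\alpha(\mathcal H)}=\Theta(T^\alpha)$. Lemma 9 then proves the first statement.

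For the second statement we use the following theorem of Paz ([20], see also [21]). Given a rational probabilistic automaton $\mathcal A$, it is undecidable whether $\mathcal A(v)>1/2$ for some word $v$. We amplify this distinction twice, using a variant of the race of Gimbert and Oualhadj [21]. Put
$$\mathsf R(\mathcal A)=(1-\mathcal A^\times)\star\mathcal H^\times,$$
with the same inner separator in both factors. This automaton is positive, and it has two further properties.

- If $\mathcal A\le1/2$ everywhere, then $\mathcal A^\times\le\mathcal H^\times$, so $\mathsf R(\mathcal A)\ge1/2$ everywhere.
- If $\mathcal A(v)=\theta$, consider the word with $r$ outer blocks, each consisting of $j$ copies of $v$. Its length is at most $rj(|v|+1)$. By (3), $\mathsf R(\mathcal A)$ accepts it with probability at most
$$\exp(-r\theta^j)+r2^{-j}.\tag{4}$$

Let $\mathcal A_1=1-\mathsf R(\mathcal A)$ and $\mathcal A_2=\mathsf R(\mathcal A_1)$. If $\mathcal A\le1/2$ everywhere, then $\mathcal A_1\le1/2$ and $\mathcal A_2\ge1/2$ everywhere. So $\kappa_{\mathcal A_2}=O(1)$.

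Suppose instead that $\mathcal A(v)=\theta>1/2$. With $r=\lceil j\theta^{-j}\rceil$, the bound (4) is at most $e^{-j}+2j(2\theta)^{-j}$. Taking $j$ to be a large multiple of $\log k$ gives, for every $k\ge2$, a word $v_k$ of length $k^{O(1)}$ with $\mathcal A_1(v_k)\ge1-1/k$.

Now apply (4) to $\mathcal A_1$ and $v_k$, with $r=j=k$. Since $(1-1/k)^k\ge1/4$, we obtain a word of length $k^{O(1)}$ that $\mathcal A_2$ accepts with probability at most $e^{-k/4}+k2^{-k}$. Hence $\kappa_{\mathcal A_2}=\Omega(T^c)$ for some $c\in(0,1)$.

By Lemma 9, the instance built from $\mathcal A_2$ has $K(T)=O(\log T)$ exactly when $\mathcal A\le1/2$ everywhere. By Lemmas 9 and 10, the instance built from $\Gamma_\alpha(\mathcal A_2)$ has $K(T)=O(T^\alpha)$ in that case, and otherwise has $K(T)=\Omega(T^{\alpha'})$ for some $\alpha'>\alpha$. Both questions are therefore undecidable. ∎

## 7 Conclusion

When a friend and an adversary watch the same stream, the robot can inform one and not the other only by keeping part of its plan secret. For finite worlds and worst-case stipulations, a planner can determine whether missions of every length are feasible, whether a fixed key serves for all of them, and whether key must be supplied at a positive rate. When the rate is zero, a key that lists $O(T^{1-c})$ departures from a public default behaviour is enough. Whether the key can be made logarithmic, or of a prescribed rational order between zero and one, is undecidable.

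We have not optimized the algorithms, and the complexity of KEY remains open. So does the question of whether the coefficient of $T$ in case (D) can be approximated.
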